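# Belief Affirming in Calibrated Learning Processes

Claude

*Autonomous unpublished manuscript*

We study learning processes in finite games that are both calibrated and belief affirming. Their limit distributions of play are exactly the *level equilibria*: the correlated equilibria in which no player's conditional expected payoff depends on her recommendation. We then ask how soon uncoupled players can meet both conditions, when payoffs lie in $[0,1]$, moves may serve as signals, and a fixed tolerance is allowed in the conditions and in best replies. For a fixed number of players, time polylogarithmic in the number of strategies suffices. For a suitable fixed tolerance and number of strategies, time exponential in the number of players is necessary, although randomizing players can meet either condition alone in polynomial time. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

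## 1. INTRODUCTION

A player who repeatedly forecasts her rivals' moves, and replies optimally to her forecasts, has two simple ways of checking them. She can ask whether the periods in which she held a given belief produced the frequencies that it predicted. This is *calibration*, which Foster and Vohra [8] tied to correlated equilibrium. She can also ask whether the payoff she now expects, $E(t)$, agrees with her average payoff so far, $A(t)$. This is *belief affirming*, introduced by Monderer, Samet, and Sela [16], who list the two as consistency conditions for boundedly rational players.

In this paper we ask what players learn when they satisfy both conditions, and how long it takes. One might expect the second condition to add nothing. In fictitious play it amounts to the absence of regret, and calibrated players have no regret. A calibrated player, however, may expect much in some periods and little in others, and belief affirming forbids this.

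In Section 2 we show that *the limit distributions of calibrated, belief affirming processes are exactly the level equilibria* (Theorem A). A correlated equilibrium is level if all the recommendations that a player may receive give her the same conditional expected payoff. Equivalently, no player who has seen her recommendation would like the lottery to be drawn again. Conditional payoffs in correlated equilibria were studied by Aumann and Dreze [3], and constancy of a sender's payoff across posteriors is central in Lipnowski and Ravid [15]. We know of no earlier study of level equilibria.

Section 3 compares them with Nash equilibria. Every Nash equilibrium is level. In a class of games that includes Chicken, the two conditions together force Nash marginals and Nash payoffs. In Shapley's game they allow both players to earn more than in the unique Nash equilibrium.

Our main result, in Section 4, concerns speed. Players are *uncoupled* if each knows only her own payoffs. Peng and Rubinstein [18] and Dagan, Daskalakis, Fishelson, and Golowich [7] showed that, at fixed accuracy, such players can reach a correlated equilibrium in a number of rounds polylogarithmic in the number $m$ of strategies. For Nash equilibrium, at some fixed accuracy, two players must exchange $m^{2-o(1)}$ bits (Göös and Rubinstein [11]). The fast procedures rest on averaging, whereas the set of level equilibria need not be convex. We prove that nevertheless, *for a fixed number of players and a fixed tolerance, both conditions can be met in time polylogarithmic in $m$* (Theorem B). Thus the polylogarithmic bound for correlated equilibrium extends to a strictly stronger solution concept, and by a deterministic rule.

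This result has three qualifications. The tolerance applies to best replies as well as to the two conditions. The exponent is much larger than the one in [7, 18]. Finally, the players use early moves as signals, as in Hart and Mansour [12], so the rule shows what is possible and is not offered as a model of behavior.

In Section 5 we show that the number of players must be restricted. For some fixed tolerance and number of strategies, *meeting both conditions takes time exponential in the number of players* (Theorem C), although either one alone takes polynomial time. Level equilibria therefore resemble correlated equilibria when strategies are many, and Nash equilibria (see [4]) when players are many.

## 2. BELIEF AFFIRMING IN CALIBRATED PROCESSES

There are $n$ players. Player $i$ has a finite strategy set $S^i$ and a payoff function $u^i\colon S\to[0,1]$, where $S=\times_i S^i$. We write $\Delta(X)$ for the set of probability vectors on $X$, and identify points of $X$ with unit vectors. Unless marked otherwise, $\|\cdot\|$ is the $\ell^1$ norm. For $a\in S^i$ and $y\in\mathbb R^{S^{-i}}$ let
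$$U^i(a,y)=\sum_{s^{-i}}y(s^{-i})\,u^i(a,s^{-i}),\qquad V^i(y)=\max_{a\in S^i}U^i(a,y).$$
Payoff functions are extended to mixed strategies and to distributions by expectation. The function $V^i$ is subadditive and positively homogeneous, and $|U^i(a,y)|\le\|y\|$.

A *process* specifies for each $t=0,1,\dots$ a profile $\sigma(t)\in S$ and beliefs $b^{-i}(t)\in\Delta(S^{-i})$. Put
$$E^i(t)=U^i(\sigma^i(t),b^{-i}(t)),\qquad \mu(t)=\frac1t\sum_{\tau<t}\sigma(\tau),\qquad A^i(t)=u^i(\mu(t)).$$
It is an *$\varepsilon$-learning process* if $E^i(t)\ge V^i(b^{-i}(t))-\varepsilon$ for all $i$ and $t$, and a *learning process* if this holds with $\varepsilon=0$. It is *belief affirming* if $E^i(t)-A^i(t)\to0$ for each $i$.

For a strategy $a$ and a belief $\beta$, let $R^i_{a,\beta}(t)$ be the sum of $\sigma^{-i}(\tau)-\beta$ over the periods $\tau<t$ in which $i$ plays $a$ and believes $\beta$. Her *calibration score* is
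$$c^i(t)=\frac1t\sum_{a,\beta}\|R^i_{a,\beta}(t)\|.$$
The process is *calibrated* if $c^i(t)\to0$ for each $i$. When the move is a function of the belief, this is the definition in [8].

We say that a process is *$\varepsilon$-consistent from period $T\ge1$* if it is an $\varepsilon$-learning process and
$$c^i(t)\le\varepsilon\quad\text{and}\quad|E^i(t)-A^i(t)|\le\varepsilon\qquad\text{for all } i \text{ and all } t\ge T.$$

Fix a player $i$ and $\mu\in\Delta(S)$. For $a\in S^i$ let $\mu_a=\mu(a,\cdot)$, so that $\|\mu_a\|$ is the probability of $a$. When it is positive, let $\beta_a=\mu_a/\|\mu_a\|$. We call $\mu$ a *level equilibrium* if for each $i$ and each such $a$,
$$U^i(a,\beta_a)=V^i(\beta_a)=u^i(\mu).$$
The first equality alone defines correlated equilibrium [2]. Both are measured by the *gap*
$$G^i(\mu)=\sum_{a}\bigl(V^i(\mu_a)-\|\mu_a\|\,u^i(\mu)\bigr)^+=\mathbb E\bigl(V^i(\beta_a)-u^i(\mu)\bigr)^+,$$
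where $a$ is drawn from the marginal of $\mu$. Indeed, $U^i(a,\beta_a)$ is at most $V^i(\beta_a)$ and has mean $u^i(\mu)$. Hence
$$\mathbb E\bigl[V^i(\beta_a)-U^i(a,\beta_a)\bigr]\le G^i(\mu),\tag{1}$$
$$\mathbb E\bigl(u^i(\mu)-U^i(a,\beta_a)\bigr)^+=\mathbb E\bigl(U^i(a,\beta_a)-u^i(\mu)\bigr)^+\le G^i(\mu).\tag{2}$$
Thus $\mu$ is a level equilibrium if and only if all its gaps vanish. The left side of (1) is the swap regret, which is the measure of accuracy used in [7, 18].

**LEMMA 1.** *If a process is $\varepsilon$-consistent from period $T$, then $G^i(\mu(t))\le7\varepsilon+T/t$ for all $i$ and all $t\ge T$.*

*Proof.* We drop the index $i$. Let $\bar E(t)=\frac1t\sum_{\tau<t}E(\tau)$. Since
$$tA(t)-t\bar E(t)=\sum_{a,\beta}U(a,R_{a,\beta}(t)),$$
we have $|A(k)-\bar E(k)|\le\varepsilon$ for $k\ge T$, and therefore $|E(k)-\bar E(k)|\le2\varepsilon$. Also $\bar E(k+1)-\bar E(k)=(E(k)-\bar E(k))/(k+1)$. Passing from $E(\tau)$ to $A(t)$ through $\bar E(\tau)$ and $\bar E(t)$, we get
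$$|E(\tau)-A(t)|\le3\varepsilon+2\varepsilon\sum_{k=\tau}^{t-1}\frac1{k+1}\qquad(T\le\tau<t).\tag{3}$$
As $\sum_{\tau=0}^{t-1}\sum_{k=\tau}^{t-1}1/(k+1)=t$, it follows that
$$\sum_{\tau<t}|E(\tau)-A(t)|\le T+5\varepsilon t.\tag{4}$$

Let $N_a$ be the set of periods before $t$ in which $a$ is played. Then $t\mu(t)_a=\sum_{\tau\in N_a}b(\tau)+\sum_\beta R_{a,\beta}(t)$. By subadditivity,
$$t\bigl(V(\mu(t)_a)-\|\mu(t)_a\|A(t)\bigr)\le\sum_{\tau\in N_a}\bigl(E(\tau)+\varepsilon-A(t)\bigr)+\sum_\beta\|R_{a,\beta}(t)\|.$$
Take positive parts, sum over $a$, and use (4). ∎

**THEOREM A.** *In a calibrated, belief affirming learning process, every limit point of $\mu(t)$ is a level equilibrium. Conversely, every level equilibrium is the limit of $\mu(t)$ in some such process.*

*Proof.* For each $\varepsilon>0$, such a process is $\varepsilon$-consistent from some period. By Lemma 1, $G^i(\mu(t))\to0$. The first claim follows because $G^i$ is continuous.

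Given a level equilibrium $\mu$, choose a path in its support with $\mu(t)\to\mu$, and let player $i$ believe $\beta_a$ whenever she is to play $a$. Every move is a best reply, and
$$c^i(t)=\sum_a\Bigl\|\,\mu(t)_a-\|\mu(t)_a\|\beta_a\Bigr\|\to0.$$
Moreover $E^i(t)=u^i(\mu)$ for all $t$, and $A^i(t)\to u^i(\mu)$. ∎

*Remark.* No player can secure both conditions against arbitrary rivals. By (3), the conditions for her alone imply $A^i(2t)-A^i(t)\to0$. Suppose that she gets 1 when her rival plays Right and 0 otherwise, and that he plays Right exactly in the periods $2^k\le t<2^{k+1}$ with $k$ even. Then $A^i(2^k)$ approaches $1/3$ and $2/3$ alternately, whatever she believes.

## 3. LEVEL EQUILIBRIA AND NASH EQUILIBRIA

In a Nash equilibrium $\beta_a$ does not depend on $a$. Hence every Nash equilibrium is level, and level equilibria exist. There is a partial converse when each player is affected by the others through a single index, and always in the same direction.

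**COROLLARY 1.** *Suppose that each payoff function has the form*
$$u^i(s)=\alpha^i(s^i)\sum_{j\ne i}h^{ij}(s^j)-k^i(s^i),\qquad\text{with }\alpha^i>0.$$
*If a learning process is calibrated and belief affirming, then the marginals of each limit point $\mu$ of $\mu(t)$ form a Nash equilibrium with payoffs $u^i(\mu)$.*

*Proof.* By Theorem A, $\mu$ is level. Let $z_a$ be the expectation of $\sum_{j\ne i}h^{ij}$ under $\beta_a$. Then
$$u^i(\mu)=V^i(\beta_a)=\max_{a'}\bigl(\alpha^i(a')z_a-k^i(a')\bigr).$$
The right side is strictly increasing in $z_a$, so $z_a$ does not depend on $a$. It therefore equals the unconditional expectation, which is determined by the marginals. Hence each $a$ that is played is a best reply to the product of the other marginals, and earns $u^i(\mu)$ against it. ∎

The corollary covers Cournot oligopoly with linear demand, finitely many positive quantities, and arbitrary costs. In the next two examples we do not normalize payoffs.

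EXAMPLE 1. The game of Chicken,
$$\begin{pmatrix}(6,6)&(2,7)\\(7,2)&(0,0)\end{pmatrix},$$
has the form in Corollary 1, with $\alpha^i$ taking the values 4 and 7. The correlated equilibrium that is uniform on the three nonzero cells is not level, since a player expects 4 after one recommendation and 7 after the other. Nor is an even lottery between the two pure equilibria. Thus the set of level equilibria need not be convex.

EXAMPLE 2. Consider the version of Shapley's game in [16],
$$\begin{pmatrix}(0,0)&(x,y)&(y,x)\\(y,x)&(0,0)&(x,y)\\(x,y)&(y,x)&(0,0)\end{pmatrix},\qquad x>y>0.$$
Let $\mu$ be uniform on the six nonzero cells. After any recommendation, obedience yields $(x+y)/2$, and the deviations yield $x/2$ and $y/2$. Hence $\mu$ is level. It pays both players more than the unique Nash equilibrium, which pays $(x+y)/3$.

## 4. GAMES WITH MANY STRATEGIES

From now on each player has $m\ge2$ strategies. An *uncoupled rule* gives each player's belief and move as a function of her own payoff function and the past moves of all the players.

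**THEOREM B.** *For every $n\ge2$ and $0<\varepsilon\le1$ there are constants $C$ and $k$ with the following property. For every $m$, some deterministic uncoupled rule generates, in every game with payoffs in $[0,1]$, a process that is $\varepsilon$-consistent from period $C(\log m)^k$. One can take $k=(n/\varepsilon)^{O(n)}$.*

The players will solve a sequence of auxiliary games whose size does not depend on $m$. The strategies in these games are words, and each letter is a target payoff vector. Appending the letter $g$ to a word represents a deviation that tries to beat the target $g$.

Lemma 3 shows that in every such game some target can be nearly met and hardly beaten. Its proof starts from the duality argument of Hart and Schmeidler [13] and Nau and McCardle [17]. Their stationary distributions must be replaced by approximate eigenvectors that depend continuously on the target and avoid the longest words. Lemma 2 supplies these.

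Matrices act on row vectors, so that $\|K\|$ is the largest $\ell^1$ norm of a row. Given a finite alphabet and an integer $d$, let $W$ be the set of words of length at most $d$, including the empty word. Let $W^\circ$ be the set of words of length less than $d$. The length of $\omega$ is denoted by $|\omega|$.

**LEMMA 2.** *For every $n$, $\Lambda\ge1$ and $0<\eta\le1$ there is an integer $d$ such that the following holds for every finite alphabet. Let $K_v$, $v\in[0,1]^n$, be nonnegative $W\times W$ matrices with*
$$\|K_v\|\le1,\qquad\|K_v-K_{v'}\|\le\Lambda\|v-v'\|_\infty,$$
*and with $K_v(\omega,\omega')=0$ unless $|\omega'|=|\omega|+1$. Then there are numbers $\rho_v$ and a continuous map $v\mapsto p_v\in\Delta(W^\circ)$ such that*
$$\|p_vK_v-\rho_vp_v\|\le6\eta\qquad\text{for all }v.$$

*Proof.* We first define a substitute for the spectral radius, borrowed from the theory of pseudospectra [20]. For $\rho>0$ and a nonnegative nilpotent matrix $K$ with $\|K\|\le1$, let
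$$\phi(\rho,K)=\min_{\|x\|=1}\|x(\rho I-K)\|=\frac1{\|(\rho I-K)^{-1}\|}=\frac{\rho}{\|\sum_{j\ge0}\rho^{-j}K^j\|}.$$
By the first expression, $\phi(\rho,K)\ge\rho-1$ and
$$|\phi(\rho,K)-\phi(\rho',K')|\le|\rho-\rho'|+\|K-K'\|.\tag{5}$$
By the last, $\phi(\rho,K)/\rho$ lies in $(0,1]$ and is nondecreasing in $\rho$. Hence there is a unique $r(K)$ with $\phi(r(K),K)=\eta$, and $\eta\le r(K)\le1+\eta$. If $r(K')\ge r(K)$, then
$$\eta\,\frac{r(K')}{r(K)}\le\phi(r(K'),K)\le\eta+\|K-K'\|.$$
Consequently
$$|r(K)-r(K')|\le\frac2\eta\|K-K'\|.\tag{6}$$

Let $K_{v,D}$ be the principal submatrix of $K_v$ on the words of length at most $D$, and let $r_D(v)=r(K_{v,D})$. Since $K_v$ only lengthens words, $(\rho I-K_{v,D})^{-1}$ is a principal submatrix of the nonnegative matrix $(\rho I-K_{v,D'})^{-1}$ whenever $D\le D'$. Thus $r_D(v)$ is nondecreasing in $D$.

Choose a finite set $Z\subset[0,1]^n$ such that each point of the cube is at $\ell^\infty$ distance less than $\eta^2/(2\Lambda)$ from $Z$. Set
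$$L=\lceil2/\eta\rceil,\qquad d=L\,\bigl\lceil|Z|/\eta\bigr\rceil.$$
The sum $\sum_{z\in Z}r_D(z)$ increases by at most $|Z|$ as $D$ runs from 0 to $d$. Hence for some $D\in\{0,L,\dots,d-L\}$,
$$r_{D+L}(z)-r_D(z)\le\eta\qquad\text{for all }z\in Z.$$
Fix this $D$, and put $\rho_v=r_{D+L}(v)$.

Next we construct an approximate eigenvector at each $z\in Z$. By (5), $\phi(\rho_z,K_{z,D})\le2\eta$. So some row of $(\rho_zI-K_{z,D})^{-1}$, say row $\omega$, has norm at least $1/(2\eta)$. Let $y$ be row $\omega$ of $(\rho_zI-K_{z,D+L})^{-1}$, and let $y_j$ be its part on the words of length $j$, extended by zero to $W$. Since $\|y\|\le1/\eta$, there is a $j$ with $D<j\le D+L$ and $\|y_j\|\le1/(\eta L)\le1/2$.

Let $x=y_0+\dots+y_{j-1}$. This vector is nonnegative, is supported on $W^\circ$, and has norm at least $1/(2\eta)$. Restricting the equation $y(\rho_zI-K_{z,D+L})=e_\omega$ to the words of length at most $j$ gives
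$$xK_z-\rho_zx=\rho_zy_j-e_\omega,$$
where $e_\omega$ is the unit vector at $\omega$. The right side has norm at most 2. Therefore $q_z=x/\|x\|$ satisfies $\|q_zK_z-\rho_zq_z\|\le4\eta$.

Finally, take a continuous partition of unity $(\psi_z)_{z\in Z}$ such that $\psi_z(v)>0$ only if $\|v-z\|_\infty<\eta^2/(2\Lambda)$. For such $v$ and $z$ we have $\|K_v-K_z\|\le\eta^2/2$, and $|\rho_v-\rho_z|\le\eta$ by (6). Hence $\|q_zK_v-\rho_vq_z\|\le6\eta$. The same bound holds for $p_v=\sum_z\psi_z(v)q_z$. ∎

Now let $1/\eta$ be an integer, and take as the alphabet the grid
$$\Gamma=\{0,\eta,2\eta,\dots,1\}^n.$$
Let $d$ be given by Lemma 2 with $\Lambda=2n/\eta$. The proof allows $d=(2n/\eta)^{O(n)}$. We write $\omega g$ for the word $\omega$ followed by the letter $g$. For functions $h^1,\dots,h^n\colon W^n\to[0,1]$, a letter $g$, and $\nu\in\Delta((W^\circ)^n)$, define
$$\Phi^i_g(\nu)=\bigl(g^i-h^i(\nu)\bigr)^++\sum_{\omega\in W^\circ}\Bigl(\sum_{w:\,w^i=\omega}\nu(w)\bigl[h^i(\omega g,w^{-i})-g^i\bigr]\Bigr)^+.$$

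**LEMMA 3.** *For all $h^1,\dots,h^n$ there are $g$ and $\nu$ with $\sum_i\Phi^i_g(\nu)\le7n\eta$.*

*Proof.* Suppose not. Write each positive part as $x^+=\max_{0\le\lambda\le1}\lambda x$. By the minimax theorem, for each $g$ there are numbers $\kappa^i_g,\lambda^i_g(\omega)\in[0,1]$ such that for every $w\in(W^\circ)^n$,
$$\sum_i\Bigl\{\lambda^i_g(w^i)\bigl[h^i(w^ig,w^{-i})-g^i\bigr]-\kappa^i_g\bigl[h^i(w)-g^i\bigr]\Bigr\}>7n\eta.\tag{7}$$

We interpolate between grid points and then take a fixed point, a device used for calibration by Kakade and Foster [14]. For $v\in[0,1]^n$ let
$$\theta_g(v)=\prod_i\bigl(1-|v^i-g^i|/\eta\bigr)^+.$$
Then $\theta(v)\in\Delta(\Gamma)$. It is the product of $n$ probability vectors, each of which is $(2/\eta)$-Lipschitz in one coordinate. Hence $\|\theta(v)-\theta(v')\|\le\Lambda\|v-v'\|_\infty$. For each $i$ define
$$K^i_v(\omega,\omega g)=\theta_g(v)\lambda^i_g(\omega)\qquad(\omega\in W^\circ,\ g\in\Gamma),$$
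with all other entries zero. Lemma 2 applies to these matrices and yields $p^i_v$ and $\rho^i_v$. By Brouwer's theorem there is a $v$ with
$$v^i=h^i(p^1_v,\dots,p^n_v)\qquad\text{for all }i.$$
Let $f^i$ be the column vector with entries $f^i(\omega)=h^i(\omega,p_v^{-i})-v^i$, $\omega\in W$. Its entries lie in $[-1,1]$, and $p^i_vf^i=0$.

If $\theta_g(v)>0$, then replacing the subtracted number $g^i$ by $v^i$ in both brackets of (7) changes the $i$th summand by at most $\eta$. Make this replacement, and average over $g$ drawn from $\theta(v)$ and $w$ drawn from the product of the $p^i_v$. The terms containing $\kappa^i_g$ vanish, and we obtain
$$\sum_ip^i_vK^i_vf^i>6n\eta.$$
But $p^i_vK^i_vf^i=(p^i_vK^i_v-\rho^i_vp^i_v)f^i\le6\eta$ for each $i$, a contradiction. ∎

We now return to the original game. In a *protocol* the players broadcast bits in a fixed order, and each bit depends only on the sender's payoff function and the earlier bits. The nested blocks in the following proof are adapted from [7, 18].

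**PROPOSITION 1.** *Fix $n\ge1$ and $0<\gamma\le1$. There is a deterministic protocol of $O((\log m)^{d+2})$ bits whose transcript determines a list of $O((\log m)^{d+n})$ profiles, such that the uniform distribution $\mu$ on the list satisfies $G^i(\mu)\le\gamma$ for all $i$. Here $d=(2n/\gamma)^{O(n)}$, and the constants in the first two bounds depend only on $n$ and $\gamma$.*

*Proof.* Let $\eta=1/\lceil11n/\gamma\rceil$, and take $\Gamma$, $d$, and $W$ as above. Put
$$\delta=\frac{\eta}{|W|\,|\Gamma|},\qquad M=\lceil n\ln m/\delta^2\rceil.$$
There are finitely many tuples $(h^i)$ whose values are multiples of $\eta$. For each of them fix in advance a pair $(g,\nu)$ as in Lemma 3. Given $g$, the admissible $\nu$ form a rational polytope. We may therefore take all the chosen $\nu$ to be rational, with a common denominator $Q$ that does not depend on $m$.

Call a mixed strategy *sparse* if it is uniform on a list of $M$ strategies, repetitions allowed. Suppose that nonnegative vectors $y_1,\dots,y_M$ on $S^{-i}$, each of norm at most 1, are shown to player $i$ one at a time. She has a deterministic *learner* that chooses a sparse $x_j$ before seeing $y_j$, and guarantees for every such sequence that
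$$V^i\Bigl(\sum_jy_j\Bigr)\le\sum_jU^i(x_j,y_j)+2\delta M.\tag{8}$$
Indeed, over $M$ steps with rewards in $[0,1]$, exponential weights has regret at most $\sqrt{M\ln m/2}\le\delta M$ [6, Theorem 2.2]. Each of its mixed strategies can be replaced by a sparse one whose payoff to $i$ differs by at most $\delta$ against every $s^{-i}$. Such a strategy exists, as in [1], because by Hoeffding's inequality a random sample of size $M$ fails with probability at most $2m^{n-1}e^{-2M\delta^2}<1$. She takes the first one in a fixed order.

The protocol has rounds $\ell=0,\dots,M^d-1$. For $0\le j\le d$, divide the rounds into consecutive *blocks of order $j$*, each of length $M^{d-j}$. In round $\ell$, player $i$ attaches to each word $\omega\in W$ a sparse strategy $x^i_\omega(\ell)$, which is constant on the blocks of order $|\omega|$. The round has three steps.

1. Each player announces all her strategies $x^i_\omega(\ell)$.
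2. For each $w\in W^n$, player $i$ announces $h^i_\ell(w)$, which is the payoff $u^i(x^1_{w^1}(\ell),\dots,x^n_{w^n}(\ell))$ rounded down to a multiple of $\eta$.
3. All players look up the pair $(g_\ell,\nu_\ell)$ fixed for $(h^i_\ell)$, and compute
$$y^i_\omega(\ell)=\sum_{w:\,w^i=\omega}\nu_\ell(w)\bigotimes_{j\ne i}x^j_{w^j}(\ell)\qquad(\omega\in W^\circ).$$

Note that $\sum_\omega\|y^i_\omega(\ell)\|=1$.

The strategies are chosen as follows. The empty word carries a fixed pure strategy. For each $\omega\in W^\circ$, each letter $g$, and each block $B$ of order $|\omega|$, player $i$ starts a fresh learner. Its $M$ steps correspond to the blocks $B'\subset B$ of order $|\omega|+1$. Its choice for $B'$ serves as $x^i_{\omega g}(\ell)$ throughout $B'$. At the end of $B'$ it is shown the vector
$$\frac1{|B'|}\sum_{\ell\in B':\,g_\ell=g}y^i_\omega(\ell).$$
Thus the strategies of each round depend only on earlier rounds.

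After the last round, let $g$ be the most frequent of the letters $g_\ell$, with ties broken in a fixed order. Let $I=\{\ell:g_\ell=g\}$, so that $|I|\ge M^d/|\Gamma|$. The output is
$$\mu=\frac1{|I|}\sum_{\ell\in I}\sum_w\nu_\ell(w)\bigotimes_jx^j_{w^j}(\ell).$$
This distribution is uniform on a list of $|I|QM^n\le QM^{d+n}$ profiles. Each round takes $O(M\log m)$ bits. As $M=O(\log m)$, both size bounds follow.

It remains to bound the gap. Fix $i$, and omit it from $U$, $V$, $x$, and $y$. For $\omega\in W^\circ$ and a block $B$ of order $|\omega|$, let $x_{\omega,B}$ be the value of $x_\omega$ on $B$, and let $Y_{\omega,B}=\sum_{\ell\in B\cap I}y_\omega(\ell)$. Then
$$|I|\,\mu_a=\sum_{\omega,B}x_{\omega,B}(a)\,Y_{\omega,B}.\tag{9}$$
Multiplying (8) by $|B|/M$ gives
$$V(Y_{\omega,B})\le\sum_{\ell\in B\cap I}U(x_{\omega g}(\ell),y_\omega(\ell))+2\delta|B|.\tag{10}$$
The function $H(y)=(V(y)-g^i\|y\|)^+$ is subadditive and positively homogeneous on nonnegative vectors. By (9) and then (10),
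$$
\begin{aligned}
|I|\sum_aH(\mu_a)&\le\sum_{\omega,B}H(Y_{\omega,B})\\
&\le\sum_{\ell\in I}\sum_{\omega\in W^\circ}\bigl(U(x_{\omega g}(\ell),y_\omega(\ell))-g^i\|y_\omega(\ell)\|\bigr)^++2\delta|W|M^d.
\end{aligned}
$$
The last term is at most $2\eta|I|$. For each $\ell$, the sum over $\omega$ exceeds the second term of $\Phi^i_g(\nu_\ell)$, computed from $h_\ell$, by at most the rounding error $\eta$. Also, since payoffs were rounded down, $(g^i-u^i(\mu))^+$ is at most the average over $\ell\in I$ of the first term of $\Phi^i_g(\nu_\ell)$. Hence
$$G^i(\mu)\le\sum_aH(\mu_a)+(g^i-u^i(\mu))^+\le7n\eta+3\eta\le\gamma.\qquad∎$$

*Proof of Theorem B.* Call a player *active* if she has two strategies each of which is a best reply to some belief. An active player plays two such strategies in periods 0 and 1. She then uses them to signal bits, each time holding a belief that makes her move a best reply. Any other player has a strategy that is a best reply to all beliefs, and plays it forever. After two periods everyone knows who is active.

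With the other players' strategies held fixed, the active players run the protocol of Proposition 1 with $\gamma=\varepsilon^2/(32n)$. After some number $T_0$ of periods, everyone knows a list of $P$ profiles whose uniform distribution $\mu$ has all gaps at most $\gamma$. The gap of an inactive player is zero. If nobody is active, the list is a single profile.

Call a strategy $a$ of player $i$ *good* if it occurs in the list and
$$u^i(\mu)-\varepsilon/2\le U^i(a,\beta_a)\le V^i(\beta_a)\le u^i(\mu)+\varepsilon/2.$$
By the definition of the gap, (2), and Markov's inequality, her other strategies have total probability at most $4\gamma/\varepsilon=\varepsilon/(8n)$.

From period $T_0$ on, the players go through the list cyclically. Each replaces any strategy of hers that is not good by one fixed good strategy, and believes $\beta_a$ whenever she plays $a$. Every move is then an $\varepsilon$-best reply, and $|E^i(t)-u^i(\mu)|\le\varepsilon/2$.

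At most a fraction $\varepsilon/8$ of the entries of the list are altered. A complete pass through the unaltered list would contribute zero to every $R^i_{a,\beta}$. Each altered entry changes $\sum_{a,\beta}\|R^i_{a,\beta}\|$ by at most 4. At most $T_0+P$ of the periods before $t$ lie outside complete passes, and each contributes at most 2. Therefore
$$c^i(t)\le\frac\varepsilon2+\frac{2(T_0+P)}t,\qquad|A^i(t)-u^i(\mu)|\le\frac\varepsilon8+\frac{T_0+P}t.$$
The process is thus $\varepsilon$-consistent from period $4(T_0+P)/\varepsilon$, and Proposition 1 bounds this number as required. ∎

## 5. GAMES WITH MANY PLAYERS

Lemma 3 used a fixed point in $n$ dimensions. We now show that players who meet both conditions can be made to solve a fixed point problem of comparable dimension. In this section uncoupled rules may use private randomization.

**THEOREM C.** *There are constants $\varepsilon>0$ and $m$ with the following property. Suppose that, in every $n$-player game with $m$ strategies per player and payoffs in $[0,1]$, an uncoupled rule generates with probability at least $2/3$ a process that is $\varepsilon$-consistent from period $T$. Then $T\ge2^{\Omega(n)}$.*

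*Proof.* Let $\|\cdot\|_2$ denote the root mean square of the coordinates. Ganor, Karthik, and Pálvölgyi [10, Theorem 1.2] proved that the following holds for some constants $\lambda,\varepsilon_0>0$. One party holds $f\colon[0,1]^k\to[0,1]^{k'}$ and another holds $\tilde f\colon[0,1]^{k'}\to[0,1]^k$, where $k'=O(k)$ and both maps are $\lambda$-Lipschitz for $\|\cdot\|_2$. Then the randomized communication complexity of finding an $x$ with $\|\tilde f(f(x))-x\|_2\le\varepsilon_0$ is $2^{\Omega(k)}$.

Choose $\gamma>0$ with $6(1+\lambda)^2\sqrt\gamma\le\varepsilon_0$, and $m$ with $(m-1)^{-2}\le\gamma$. Let $\varepsilon=\gamma/8$. For large $n$, choose $k$ proportional to $n$ with $k+k'\le n$.

Each player has the strategy set $\{0,1/(m-1),\dots,1\}$. The first $k$ players choose the coordinates of a vector $x$, and the next $k'$ choose those of a vector $y$. The others have zero payoffs. The player who chooses $y_j$ has the *target* $\xi=f_j(x)$, and the player who chooses $x_j$ has the target $\xi=\tilde f_j(y)$. A player with target $\xi$ who plays $a$ receives
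$$\tfrac13\bigl(1+\xi+2a\xi-a^2\bigr)\in[0,1].$$
The best replies are those of the imitation games used for Nash equilibrium in [4, 19]. What matters here is that, in addition, a higher expected target is good news.

Let $\mu$ have all gaps at most $\gamma$, and fix a player who has a target. Let $z_a$ be the expectation of her target under $\beta_a$. Then
$$3U(a,\beta_a)=1+z_a+z_a^2-(a-z_a)^2,\qquad3V(\beta_a)\ge1+z_a+z_a^2-\gamma.$$
By (1), $\mathbb E(a-z_a)^2\le4\gamma$. By (2), $\mathbb E|U(a,\beta_a)-u(\mu)|\le2\gamma$. Together these give
$$\mathbb E\,\bigl|1+z_a+z_a^2-3u(\mu)\bigr|\le10\gamma.$$
The function $z+z^2$ has slope at least 1 on $[0,1]$. So for an independent copy $a'$ of $a$,
$$2\operatorname{Var}(z_a)=\mathbb E(z_a-z_{a'})^2\le\mathbb E|z_a-z_{a'}|\le20\gamma.$$
Since $\mathbb Ez_a=\mathbb E\xi$, we obtain
$$\operatorname{Var}(a)+(\mathbb Ea-\mathbb E\xi)^2=\mathbb E(a-\mathbb E\xi)^2\le2\cdot4\gamma+2\cdot10\gamma\le36\gamma.$$

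Let $\bar x$ and $\bar y$ be the means of $x$ and $y$ under $\mu$. Averaging the last inequality over coordinates gives
$$\mathbb E\|x-\bar x\|_2\le6\sqrt\gamma,\qquad\|\bar y-\mathbb Ef(x)\|_2\le6\sqrt\gamma.$$
Hence $\|\bar y-f(\bar x)\|_2\le6(1+\lambda)\sqrt\gamma$. By symmetry the same bound holds for $\|\bar x-\tilde f(\bar y)\|_2$. Therefore
$$\|\bar x-\tilde f(f(\bar x))\|_2\le6(1+\lambda)^2\sqrt\gamma\le\varepsilon_0.$$

The holder of $f$ can simulate the players who choose $y$, and the holder of $\tilde f$ can simulate the rest. This costs at most $n\lceil\log_2m\rceil$ bits per period. Let them simulate $t=\lceil T/\varepsilon\rceil$ periods. By Lemma 1, with probability at least $2/3$ all the gaps of $\mu(t)$ are at most $8\varepsilon=\gamma$, and then $\bar x$ solves their problem. Thus $n\lceil\log_2m\rceil\lceil T/\varepsilon\rceil\ge2^{\Omega(n)}$. ∎

The delay is caused by imposing the two conditions together. For each one separately, known procedures suffice.

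**PROPOSITION 2.** *Fix $m$ and $0<\varepsilon\le1$. If either the bound on $c^i(t)$ or the bound on $|E^i(t)-A^i(t)|$ is dropped from the definition of $\varepsilon$-consistency, then some uncoupled rule meets the remaining requirements in every game, with probability at least $2/3$, from a period $T$ polynomial in $n$.*

*Proof.* For calibration alone, restrict each player to the strategies that are best replies to some belief. This leaves $V^i$ unchanged on beliefs. Let each player run, for $P$ periods, a procedure whose total swap regret has expectation $O(\sqrt P)$ for fixed $m$ [5, 6]. By Markov's inequality, for some $P=O(n^4)$, with probability at least $2/3$ the left side of (1) for $\mu(P)$ is at most $\varepsilon^2/(8n)$ for all players. Call $a$ good if it is an $\varepsilon$-best reply to $\beta_a$. A player's other strategies then have probability at most $\varepsilon/(8n)$. Replaying the first $P$ profiles as in the proof of Theorem B gives $c^i(t)\le\varepsilon$ for $t\ge8P/\varepsilon$.

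For belief affirming alone, we use a version of the cautious fictitious play of Fudenberg and Levine [9]. Let the belief be the empirical distribution of the rivals' joint moves, with an arbitrary belief in period 0. Let $z(t)$ and $r(t)$ be the player's payoff vectors against this belief and against $\sigma^{-i}(t)$. With $\alpha=\varepsilon/4$, she draws her move from the mixed strategy $x(t)$ that maximizes
$$x\cdot z(t)-\frac\alpha2\sum_ax_a^2.$$
By the first-order conditions, each strategy in its support is an $\alpha$-best reply. The maximum, $\Psi(z)$, is within $\alpha/2$ of $\max_az_a$. Its gradient is the maximizer, which is Lipschitz in $z$. Hence
$$(t+1)\Psi(z(t+1))-t\Psi(z(t))=x(t)\cdot r(t)-\frac\alpha2\sum_ax_a(t)^2+O(1/t).$$
Summing shows that $E^i(t)$ is within $2\alpha+O(\log t/t)$ of $\frac1t\sum_{\tau<t}x(\tau)\cdot r(\tau)$. By Azuma's inequality and a union bound, there is a $T=O(\log n)$ such that, with probability at least $2/3$, this average is within $\alpha$ of $A^i(t)$ for all players and all $t\ge T$. Enlarging $T$ by a constant gives $|E^i(t)-A^i(t)|\le\varepsilon$. ∎

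## REFERENCES

1. I. Althöfer, On sparse approximations to randomized strategies and convex combinations, *Linear Algebra Appl.* **199** (1994), 339–355.
2. R. J. Aumann, Subjectivity and correlation in randomized strategies, *J. Math. Econ.* **1** (1974), 67–96.
3. R. J. Aumann and J. H. Dreze, Rational expectations in games, *Amer. Econ. Rev.* **98** (2008), 72–86.
4. Y. Babichenko and A. Rubinstein, Communication complexity of approximate Nash equilibria, *in* "Proceedings of STOC," 2017.
5. A. Blum and Y. Mansour, From external to internal regret, *J. Mach. Learn. Res.* **8** (2007), 1307–1324.
6. N. Cesa-Bianchi and G. Lugosi, "Prediction, Learning, and Games," Cambridge Univ. Press, Cambridge, 2006.
7. Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich, From external to swap regret 2.0: An efficient reduction for large action spaces, *in* "Proceedings of STOC," 2024.
8. D. P. Foster and R. V. Vohra, Calibrated learning and correlated equilibrium, *Games Econ. Behav.* **21** (1997), 40–55.
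9. D. Fudenberg and D. K. Levine, Consistency and cautious fictitious play, *J. Econ. Dynam. Control* **19** (1995), 1065–1089.
10. A. Ganor, Karthik C. S., and D. Pálvölgyi, On communication complexity of fixed point computation, arXiv:1909.10958.
11. M. Göös and A. Rubinstein, Near-optimal communication lower bounds for approximate Nash equilibria, *in* "Proceedings of FOCS," 2018; arXiv:1805.06387.
12. S. Hart and Y. Mansour, How long to equilibrium? The communication complexity of uncoupled equilibrium procedures, *Games Econ. Behav.* **69** (2010), 107–126.
13. S. Hart and D. Schmeidler, Existence of correlated equilibria, *Math. Oper. Res.* **14** (1989), 18–25.
14. S. M. Kakade and D. P. Foster, Deterministic calibration and Nash equilibrium, *J. Comput. System Sci.* **74** (2008), 115–130.
15. E. Lipnowski and D. Ravid, Cheap talk with transparent motives, *Econometrica* **88** (2020), 1631–1660.
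16. D. Monderer, D. Samet, and A. Sela, Belief affirming in learning processes, *J. Econ. Theory* **73** (1997), 438–452.
17. R. F. Nau and K. F. McCardle, Coherent behavior in noncooperative games, *J. Econ. Theory* **50** (1990), 424–444.
18. B. Peng and A. Rubinstein, Fast swap regret minimization and applications to approximate correlated equilibria, *in* "Proceedings of STOC," 2024; arXiv:2310.19647.
19. T. Roughgarden and O. Weinstein, On the communication complexity of approximate fixed points, *in* "Proceedings of FOCS," 2016.
20. L. N. Trefethen and M. Embree, "Spectra and Pseudospectra," Princeton Univ. Press, Princeton, NJ, 2005.
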